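# A Short Proof of Consistency for the Subwindow Variance Estimator of Gaussian Excursion Areas under Integrable Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the excursion areas of a continuous stationary Gaussian field on $\mathbb R^2$ with unknown mean and variance and with integrable correlation function. The observation window is cut into a regular grid of subwindows whose number and area tend to infinity, at unrelated speeds. We show that the sample covariance of the area fractions, multiplied by the area of a subwindow, converges in $L^1$ to the asymptotic covariance. This gives Theorem 3.1 of Di Bernardino and Duval under weaker assumptions, once the normalization of their printed formula is corrected. We also show that a correction is necessary. The proof uses Bessel's inequality and a rotation of two independent copies of the field. It needs no chaos expansion, diagram formula or central limit theorem.

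**Key words:** Excursion sets, Subwindow estimators, Gaussian Poincaré inequality

**AMS Classification:** 62M40, 60G60, 60G15

## 1 Introduction

Thresholding a random field produces a binary image, and the simplest statistic of this image is the fraction of the window where the field exceeds the threshold. For stationary Gaussian fields whose correlation decays fast enough, this fraction is asymptotically normal (see Bulinski et al. (2012)). The limit variance depends on the whole correlation function. To calibrate a test one has to estimate it, often from a single image. A natural method is to cut the image into subwindows and to treat their area fractions as a sample.

Block estimators of this kind have been studied under mixing conditions (see Carlstein (1986), Peligrad and Shao (1995), Dehling et al. (2013)) and for associated fields (see Bulinski and Vronski (1996)). For functions of Gaussian sequences, see Zhang et al. (2022) in the long memory case, and Ben Hariz (2026) for the related Bartlett estimator. For excursion areas, Bulinski et al. (2012, Theorem 6), following Pantle et al. (2010), obtain consistency under a condition on fourth order cumulants.

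**Avoiding the fourth moment computation** The closest work is Di Bernardino and Duval (2021). Their Theorem 3.1 concerns smooth isotropic Gaussian fields and replaces the cumulant condition by polynomial decay of the correlation. Theirs is the only earlier argument we know for this estimator under such a hypothesis. It sorts the subwindows into four families of distant cells, expands a product of four areas in Itô-Wiener chaos, and bounds the resulting series with the diagram formula.

We argue differently. If the indicator of the threshold is replaced by a smooth function, the estimator can be differentiated along a rotation of the field. Because the $n$ subwindows do not overlap, the derivative has mean square $O(1/n)$, whatever their size. The cost of the smoothing is a second moment, which is also controlled uniformly in their size. Both steps follow from a single inequality, (7) below.

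**Origin of the tools** The tools are classical, and our contribution is their combination for this problem. Lemma A.1 is the inequality of Gebelein (1941) with a worse constant. Its derivation from sums of independent variables is in the spirit of Dembo et al. (2001). The rotation in Lemma A.2 is the Maurey-Pisier proof of the Gaussian Poincaré inequality (see Pisier (1986)). Poincaré-type inequalities and Gebelein's inequality were applied to central limit theorems for functions of Gaussian fields by Nourdin et al. (2009) and Nourdin et al. (2019), respectively. The reduction to a dense class of functions appears in Breuer and Major (1983), and the smoothing of the indicator in Bulinski et al. (2012). Dehling et al. (2013) use a comparable approximation step for block estimators.

**Outline of the paper** Section 1.1 fixes the setting. In Section 2.1 we state the theorem and reduce it to a law of large numbers, Proposition 2.1. Section 2.2 treats the formula printed in Di Bernardino and Duval (2021) and the application to effective levels. Section 3 concludes. Appendix A proves Proposition 2.1 from first principles.

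### 1.1 Definitions and preliminary notions

We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R^2$, $Z$ for a standard Gaussian variable, and $\psi(x)=\mathbb P(Z\ge x)$. Our only hypothesis on the field is the following.

**(A)** $X$ is a stationary Gaussian field on $\mathbb R^2$ with continuous paths, mean $\mu$ and variance $\sigma^2>0$. Its correlation function $\rho$ satisfies
$$K:=\sqrt2\int_{\mathbb R^2}|\rho(t)|\,dt<\infty .$$

**Remark 1.** Di Bernardino and Duval (2021) assume that $X$ is stationary, isotropic and $C^3$ (their (A0)), and that $|\rho(t)|\le(1+\|t\|)^{-\gamma}$ for some $\gamma>2$ (their (A1)). The last bound has to be read up to a multiplicative constant, since smoothness forces $1-\rho(t)=O(\|t\|^2)$ near $0$. For any value of that constant, their assumptions imply (A).

Put $G=(X-\mu)/\sigma$, and let $s_u=(u-\mu)/\sigma$ be the *effective level* associated with $u\in\mathbb R$. The quantity to be estimated is
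$$\Sigma(u,v):=\int_{\mathbb R^2}\operatorname{Cov}\big(\mathbf 1_{\{X(0)\ge u\}},\mathbf 1_{\{X(t)\ge v\}}\big)\,dt. \tag{1}$$
Absolute convergence of this integral will follow from the proof. The classical formula for the covariance of two Gaussian indicators (see Bulinski et al. (2012), Lemma 2) gives
$$\Sigma(u,v)=\frac1{2\pi}\int_{\mathbb R^2}\int_0^{\rho(t)}\frac1{\sqrt{1-z^2}}\exp\Big\{-\frac{s_u^2-2zs_us_v+s_v^2}{2(1-z^2)}\Big\}\,dz\,dt. \tag{2}$$
Thus $\Sigma(u,v)$ is the quantity denoted $\Sigma^2_{C_2^*,(u,v)}$ by Di Bernardino and Duval (2021). The proof of consistency uses only (1).

## 2 Variance estimation from subwindows

### 2.1 Consistency of the estimator

**Definition of the estimator** Fix a bounded rectangle $T$ with nonempty interior, and let $T^{(N)}=\{Nt:t\in T\}$. Cut $T^{(N)}$ along a regular $M_N\times M_N$ grid into $n=M_N^2$ cells $V_1,\dots,V_n$. These are translates of $(N/M_N)T$ which overlap only on their boundaries. Let $r$ be their common area. We omit the dependence on $N$, and assume throughout that
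$$n\to\infty\quad\text{and}\quad r\to\infty\qquad\text{as }N\to\infty. \tag{3}$$
In particular, both sides of the cells tend to infinity. Define
$$\xi_i(u)=\frac1r\int_{V_i}\mathbf 1_{\{X(t)\ge u\}}\,dt,\qquad \bar\xi(u)=\frac1n\sum_{i=1}^n\xi_i(u),$$
and
$$\widehat\Sigma_N(u,v)=\frac r{n-1}\sum_{i=1}^n\big(\xi_i(u)-\bar\xi(u)\big)\big(\xi_i(v)-\bar\xi(v)\big). \tag{4}$$
This statistic depends only on the two excursion sets, and requires no knowledge of $\mu$, $\sigma$ or $\rho$.

**Theorem 2.1.** *Assume (A) and (3). Then, for all $u,v\in\mathbb R$,*
$$\mathbb E\big|\widehat\Sigma_N(u,v)-\Sigma(u,v)\big|\xrightarrow[N\to\infty]{}0.$$
*In particular, for any levels $u_1,\dots,u_m$, the matrix $(\widehat\Sigma_N(u_q,u_k))_{q,k}$ converges in probability to $(\Sigma(u_q,u_k))_{q,k}$.*

*Proof of Theorem 2.1.* Let $\mathcal H$ be the space of Borel functions $f:\mathbb R\to\mathbb R$ such that $\|f\|_2^2:=\mathbb E[f(Z)^2]<\infty$ and $\mathbb E[f(Z)]=0$. For $f\in\mathcal H$, set
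$$Y_i(f)=\frac1{\sqrt r}\int_{V_i}f(G(t))\,dt,\qquad \bar Y(f)=\frac1n\sum_{i=1}^nY_i(f),\qquad Q(f)=\frac1n\sum_{i=1}^nY_i(f)^2,$$
and $c_f(t)=\mathbb E[f(G(0))f(G(t))]$. We use the following law of large numbers, proved in Section A.2.

**Proposition 2.1.** *Assume (A) and (3), and let $f\in\mathcal H$. Then $c_f$ is integrable, $\bar Y(f)\to0$ in $L^2$, and $Q(f)\to\int_{\mathbb R^2}c_f(t)\,dt$ in $L^1$.*

Let $f_u=\mathbf 1_{[s_u,\infty)}-\psi(s_u)\in\mathcal H$, so that $Y_i(f_u)=\sqrt r\,(\xi_i(u)-\psi(s_u))$. By polarization,
$$\frac{n-1}n\,\widehat\Sigma_N(u,v)=\frac{Q(f_u+f_v)-Q(f_u-f_v)}4-\bar Y(f_u)\bar Y(f_v).$$
By Proposition 2.1, the right side converges in $L^1$ to the integral of $(c_{f_u+f_v}-c_{f_u-f_v})/4$. The pair $(G(0),G(t))$ is exchangeable, so this function equals $\mathbb E[f_u(G(0))f_v(G(t))]$, which is the integrand in (1). $\square$

### 2.2 Normalization and statistical implications

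In our notation, the statistic printed in Equation (14) of Di Bernardino and Duval (2021) is
$$D_N(u,v)=\frac1{n-1}\sum_{i=1}^n\xi_i(u)\xi_i(v)-\Big(\frac1{n-1}\sum_{i=1}^n\xi_i(u)\Big)\Big(\frac1{n-1}\sum_{i=1}^n\xi_i(v)\Big). \tag{5}$$
It differs from (4) in two ways: the factor $r$ is absent, and the empirical means have denominator $n-1$. The next result determines the effect of each difference.

**Corollary 2.1.** *Assume (A) and (3), and let $u,v\in\mathbb R$.*

*(i) If each $\xi_i(x)$ in (5), $x\in\{u,v\}$, is replaced by $\sqrt r\,(\xi_i(x)-\psi(s_x))$, the resulting expression converges to $\Sigma(u,v)$ in $L^1$.*

*(ii) $rD_N(u,v)\to\Sigma(u,v)$ in probability if and only if $r/n\to0$.*

*(iii) $D_N(u,v)\to0$ in $L^1$.*

*Proof.* Expanding (4) gives
$$rD_N(u,v)=\widehat\Sigma_N(u,v)-\frac{rn}{(n-1)^2}\,\bar\xi(u)\bar\xi(v). \tag{6}$$
Here $0\le\bar\xi(u)\le1$, and $\bar\xi(u)=\psi(s_u)+\bar Y(f_u)/\sqrt r$ tends to $\psi(s_u)>0$ in $L^2$. Theorem 2.1 then gives (ii), and also (iii) after dividing (6) by $r$. The same expansion shows that the expression in (i) equals $\widehat\Sigma_N(u,v)-n(n-1)^{-2}\bar Y(f_u)\bar Y(f_v)$, which proves (i). $\square$

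**Discussion** Formula (2) shows that $\Sigma(u,v)>0$ when, for instance, $\rho(t)=e^{-\|t\|^2}$. By (iii), the unscaled statistic (5) is then not consistent. Theorem 3.1 of Di Bernardino and Duval (2021) must therefore be read with the scaling of the central limit theorem. Theorem 2.1 and item (i) prove it in that form, with empirical and exact centering respectively, for every grid satisfying (3). The restriction in (ii) is caused only by the denominator $n-1$ in the means, and does not affect (4).

We also recover Corollary 3.1 of that paper, with the estimator (4). Let $\widehat s_u=\psi^{-1}(\bar\xi(u))$, which is finite with probability tending to one.

**Corollary 2.2.** *Assume (A) and (3). Then, for all $u,v\in\mathbb R$,*
$$2\pi e^{(\widehat s_u^{\,2}+\widehat s_v^{\,2})/2}\,\widehat\Sigma_N(u,v)\xrightarrow[N\to\infty]{\mathbb P}2\pi e^{(s_u^2+s_v^2)/2}\,\Sigma(u,v).$$

This follows from Theorem 2.1, the convergence $\bar\xi(u)\to\psi(s_u)$ and the continuous mapping theorem.

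## 3 Conclusions and discussion

For continuous stationary Gaussian fields, integrability of the correlation suffices for the consistency of (4) along any regular grid satisfying (3). The proof treats all the cells at once, so the distances between them play no role. It uses only that they are non-overlapping translates of a set $V_1$ with $|V_1\cap(V_1-t)|/|V_1|\to1$ for every $t$. It therefore applies unchanged to grids in $\mathbb R^d$.

We have not sought optimal rates. Nor do we treat the conjectures of Di Bernardino and Duval (2021) on the Euler characteristic, which is not a functional of the form $\int f(G(t))\,dt$.

## A Proofs

### A.1 Preliminary results

**Lemma A.1** (Second moments). *Assume (A) and let $f\in\mathcal H$. Then $|c_f(t)|\le\sqrt2\,|\rho(t)|\,\|f\|_2^2$ for all $t$. Moreover, for every bounded Borel function $h$ on $\mathbb R^2$ with bounded support,*
$$\mathbb E\Big[\Big(\int h(t)f(G(t))\,dt\Big)^2\Big]\le K\|f\|_2^2\int h(t)^2\,dt. \tag{7}$$

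*Proof.* We may assume that $\|f\|_2=1$. Put $a=\rho(t)$. If $a=0$, then $c_f(t)=0$ by independence. Otherwise let $k=\lfloor a^{-2}\rfloor$, so that $k\ge a^{-2}/2$. Take independent standard Gaussian variables $Z_0,\dots,Z_k$, and set
$$W=a(Z_1+\dots+Z_k)+\sqrt{1-ka^2}\,Z_0.$$
For $1\le j\le k$, the pair $(W,Z_j)$ has the law of $(G(0),G(t))$. The variables $f(Z_1),\dots,f(Z_k)$ are orthonormal, so Bessel's inequality gives
$$k\,c_f(t)^2=\sum_{j=1}^k\big(\mathbb E[f(W)f(Z_j)]\big)^2\le\mathbb E[f(W)^2]=1.$$
Hence $|c_f(t)|\le\sqrt2\,|a|$.

By Fubini's theorem, the left side of (7) equals $\iint h(s)h(t)c_f(t-s)\,ds\,dt$. We conclude using $|h(s)h(t)|\le\frac12(h(s)^2+h(t)^2)$ and $\int|c_f|\le K$. $\square$

Taking $h=\mathbf 1_{V_i}/\sqrt r$ and $h=\mathbf 1_{T^{(N)}}/(n\sqrt r)$ in (7), we obtain
$$\mathbb E[Q(f)]=\mathbb E[Y_i(f)^2]\le K\|f\|_2^2,\qquad \mathbb E[\bar Y(f)^2]\le\frac{K\|f\|_2^2}n. \tag{8}$$

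**Lemma A.2** (Smooth functions). *Assume (A). Let $g\in\mathcal H$ be bounded and of class $C^1$, with $|g'|\le L$. Then*
$$\operatorname{Var}(Q(g))\le\frac{\pi^2K^2L^2\|g\|_2^2}{2n}.$$

*Proof.* Let $\widetilde G$ be an independent copy of $G$. For $\theta\in[0,\pi/2]$, put
$$G_\theta=G\cos\theta+\widetilde G\sin\theta,\qquad \dot G_\theta=-G\sin\theta+\widetilde G\cos\theta.$$
For fixed $\theta$, these centered fields are jointly Gaussian, each has covariance $\rho$, and their cross-covariance vanishes. They are therefore independent copies of $G$.

Let $Y_{i,\theta}$ and $Q_\theta$ denote $Y_i(g)$ and $Q(g)$ computed from $G_\theta$ in place of $G$. The paths are bounded on $T^{(N)}$, so we may differentiate under the integral sign:
$$\frac{dQ_\theta}{d\theta}=\int h_\theta(t)\,\dot G_\theta(t)\,dt,\qquad\text{where}\quad h_\theta(t)=\frac2{n\sqrt r}\,g'(G_\theta(t))\sum_{i=1}^nY_{i,\theta}\mathbf 1_{V_i}(t).$$
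Since the cells have area $r$ and are disjoint up to null sets,
$$\int h_\theta(t)^2\,dt\le\frac{4L^2}{n^2}\sum_{i=1}^nY_{i,\theta}^2=\frac{4L^2}n\,Q_\theta.$$
The function $h_\theta$ is determined by $G_\theta$, so it is independent of $\dot G_\theta$. Conditionally on $G_\theta$, apply (7) to the field $\dot G_\theta$ with $f(x)=x$. Together with (8), this gives
$$\mathbb E\Big[\Big(\frac{dQ_\theta}{d\theta}\Big)^2\Big]\le\frac{4KL^2}n\,\mathbb E[Q_\theta]\le\frac{4K^2L^2\|g\|_2^2}n.$$
Finally, $Q_0$ and $Q_{\pi/2}$ are independent copies of the bounded variable $Q(g)$. By the Cauchy-Schwarz inequality,
$$2\operatorname{Var}(Q(g))=\mathbb E\big[(Q_{\pi/2}-Q_0)^2\big]\le\frac\pi2\int_0^{\pi/2}\mathbb E\Big[\Big(\frac{dQ_\theta}{d\theta}\Big)^2\Big]d\theta\le\frac{\pi^2K^2L^2\|g\|_2^2}n.\qquad\square$$

### A.2 Proof of Proposition 2.1

Lemma A.1 shows that $c_f$ is integrable, and (8) shows that $\bar Y(f)\to0$ in $L^2$. Both sides of $V_1$ tend to infinity, so stationarity and dominated convergence give
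$$\mathbb E[Q(f)]=\int_{\mathbb R^2}c_f(t)\,\frac{|V_1\cap(V_1-t)|}{r}\,dt\longrightarrow\int_{\mathbb R^2}c_f(t)\,dt.$$

It remains to show that $Q(f)-\mathbb E[Q(f)]\to0$ in $L^1$. Let $g$ be as in Lemma A.2. Since $Y_i(f)^2-Y_i(g)^2=Y_i(f-g)\,Y_i(f+g)$, the Cauchy-Schwarz inequality and (8) give
$$\mathbb E|Q(f)-Q(g)|\le K\|f-g\|_2\|f+g\|_2.$$
Combining this with Lemma A.2, we get
$$\mathbb E\big|Q(f)-\mathbb E[Q(f)]\big|\le2K\|f-g\|_2\|f+g\|_2+\frac{\pi KL\|g\|_2}{\sqrt{2n}}.$$
For fixed $g$, the last term tends to $0$ as $N\to\infty$. The first term does not depend on $N$. It can be made arbitrarily small, because the functions $g=\phi-\mathbb E[\phi(Z)]$, with $\phi$ of class $C^1$ and compactly supported, are dense in $\mathcal H$. $\square$
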